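# Symbolic Targets Have Symbolic Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold networks (KANs) are interpreted by matching their activations to a library of formulas. It is not clear that a match exists even when the target is a formula, since a small network might exploit an unknown identity between transcendental functions. We prove that a match always exists locally, and we identify a sufficient library. If an algebraic or elementary function is computed by a KAN with smooth activations, then on some ball it is computed by a KAN on the *same graph* whose activations are built from algebraic functions and iterated integrals of algebraic differentials, by composition and inversion. Moreover, each original activation either is such a formula already or can be perturbed arbitrarily without changing the output. Depth and width are unrestricted, and no genericity is assumed. Elliptic integrals and double integrals are sometimes unavoidable, while the Bessel function $J_0$, the error function and the Gamma function never shorten a formula. These results follow from a general theorem: a functional equation in $N$ pairwise independent arguments is solved, up to arbitrary functions, by iterated integrals of length at most $N-2$. As an application, every planar web of maximal rank is given by such integrals.

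## 1 Introduction

A KAN [1] places a trainable function of one variable on each edge of a graph and adds at the nodes. Much of its appeal for science comes from the last step of its workflow, where each learned activation is replaced by a formula. Liu et al. observed that pruned networks are often smaller than those one would write by hand. For relativistic velocity addition, their five-layer construction collapses to two layers, because

$$\frac{x+y}{1+xy}=\tanh(\operatorname{arctanh}x+\operatorname{arctanh}y). \tag{1.1}$$

The target is rational, but the activations of the small network are transcendental.

How far can this go? Could the smallest KAN of a polynomial need a Bessel function, or a function that has no name? If so, symbolic matching would fail on the very networks that pruning is meant to find. Results that recover activations from the output cover shallow networks under nondegeneracy conditions [2, 3]. They do not settle the question, because compression by a special identity is a nongeneric event and may occur at any depth.

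We show that every such identity is a relative of (1.1). The function arctanh is the integral of a rational differential. In general one needs integrals of algebraic differentials, iterated a bounded number of times. Whatever else appears in the activations is arbitrary and cancels from the output.

The underlying statement concerns functional equations in general. Abel [4] showed in 1823 how to reduce an equation in unknown univariate functions to ordinary differential equations. We prove that, when the arguments are pairwise independent, the nonarbitrary part of a solution is always obtained by quadratures. The equation may be nonlinear, and its arguments may themselves be unknown.

Section 2 defines the libraries and states the two main theorems. Section 3 proves the theorem on functional equations. Section 4 shows that some special functions are needed and others are not, and gives an application to web geometry. Section 5 reviews related works, and Section 6 discusses limitations. Throughout, *smooth* means $C^\infty$, and to *shrink* an open set is to replace it by a nonempty open subset.

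## 2 KANs are symbolic

### 2.1 Libraries

A **library** $\mathcal C$ is a collection of real-analytic functions on open subsets of the spaces $\mathbb R^m$, with three properties:

1. Membership is a local property.
2. It contains all real polynomials.
3. It is closed under composition, partial differentiation, and local inversion of maps $\mathbb R^m\to\mathbb R^m$ with invertible Jacobian.

A map or a differential form belongs to $\mathcal C$ if its components do. The implicit function theorem and the constant rank theorem hold within any library. The analytic algebraic functions form a library $\mathcal A$.

**Iterated integrals.** Let $\Theta$ be a square matrix of 1-forms in $\mathcal C$ that is strictly upper triangular with respect to a partition into $\ell+1$ blocks. If a block unitriangular matrix $U$ satisfies

$$dU=U\Theta, \tag{2.1}$$

its entries are *iterated integrals of length at most $\ell$* over $\mathcal C$ [5]. Length one gives the primitives of closed 1-forms. Integration over one variable with others held as parameters is not an allowed operation.

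Let $\mathcal C^{[\ell]}$ be the smallest library containing $\mathcal C$ and these integrals. Near each point, its members are obtained from the generators by finitely many compositions and inversions. Differentiation adds nothing, by (2.1) and the chain rule.

We call a function **symbolic** if it belongs to $\mathcal A^{[\ell]}$ for some $\ell$. Elementary formulas lie in $\mathcal A^{[1]}$ away from their singular points, because $\log$ and $\arctan$ do. So do elliptic integrals and elliptic functions of fixed modulus. The dilogarithm lies in $\mathcal A^{[2]}$.

**Free tuples.** A tuple $w$ of smooth functions on an open set is *$\mathcal C$-free* if the following holds at every point $z$: whenever $H\in\mathcal C$ and $H\circ w$ vanishes near $z$, the function $H$ vanishes near $w(z)$. Thus an identity in $\mathcal C$ that holds along a free tuple holds identically. Coordinates are free. For $\mathcal A$, freeness means algebraic independence on every nonempty open subset.

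**Lemma 2.1.** *Let $w$ be $\mathcal C$-free and let $u$ be smooth. Near each point of a dense open set, either $(w,u)$ is $\mathcal C$-free or $u=\Phi(w)$ for some $\Phi\in\mathcal C$.*

*Proof.* Suppose $(w,u)$ is not free on a given open set. Then $H(w,u)=0$ on a smaller open set, for some $H\in\mathcal C$ that is defined on a box and is not identically zero.

If all derivatives $\partial_u^kH$ vanished along $(w,u)$, then $H(w(z),c)$ would vanish for all $z$ and $c$. Freeness of $w$ would give $H=0$. So there is a $k$ such that $\partial_u^kH$ vanishes along $(w,u)$ and $\partial_u^{k+1}H$ does not. Apply the implicit function theorem to $\partial_u^kH$. ∎

Hence, after shrinking, a free tuple can be extended by members of any finite family so that it stays free and expresses the whole family through $\mathcal C$.

### 2.2 The symbolification theorem

By a KAN we mean any finite directed acyclic graph with activations $\phi_e$ on its edges and sums at its non-input nodes. Let $N$ be the number of nodes with an outgoing edge. For the shape $[n_0,\dots,n_L]$ this is $n_0+\dots+n_{L-1}$.

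Two nodes are *tied* if the value of each is a smooth function of the value of the other. Every node is tied to itself. Given a ball $B$ of inputs, a *working interval* of an edge is a compact interval whose interior contains all values of its source node on $\overline B$.

For the rest of Sections 2 and 3, fix a library $\mathcal C$ and put

$$\mathcal D=\mathcal C^{[\ell]},\qquad \ell\ge\max(1,N-2).$$

**Theorem 2.2 (Symbolification).** *Suppose a KAN with smooth activations computes $f\in\mathcal D$ on a nonempty open set $\Omega\subset\mathbb R^n$. Then there are a ball $B\subset\Omega$ and working intervals with the following properties.*

*(a) There is a KAN on the same graph, with all activations in $\mathcal D$, that computes $f$ exactly on $B$. For every $r$, its activations can be taken arbitrarily close to the original ones in $C^r$ on the working intervals.*

*(b) Let $e$ be an edge whose source is not constant on $B$. Then either $\phi_e\in\mathcal D$ on its working interval, or $\phi_e$ is arbitrary in the following sense. Every smooth function sufficiently $C^1$-close to $\phi_e$ can be substituted for it without changing the output on $B$, after adjusting only edges that leave nodes tied to the source of $e$.*

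With $\mathcal C=\mathcal A$, this says that symbolic targets have symbolic KANs. For an arbitrary analytic target $f$, one can take the library generated by $f$. The activations are then obtained from $f$ by substitution, differentiation, solving equations, and one round of iterated integration.

We deduce Theorem 2.2 from the following statement, in which $N$ is the number of arguments.

**Theorem 2.3 (Functional equations).** *Let $q_1,\dots,q_N$ be smooth functions on $\Omega$ with nonzero, pairwise nonparallel gradients. Let $g_1,\dots,g_N$ be smooth vector-valued functions of one variable. Suppose that*

$$G\big(x,\,g_1(q_1(x)),\dots,g_N(q_N(x))\big)=0 \tag{2.2}$$

*for a vector-valued $G\in\mathcal D$. Then there are a ball $B\subset\Omega$, compact intervals $I_j$ containing $q_j(\overline B)$ in their interiors, and factorizations*

$$g_j(t)=\Phi_j\big(t,v_j(t)\big)\quad\text{on }I_j,\qquad\Phi_j\in\mathcal D,$$

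*with the following properties.*

*(i) Each $v_j$ is a possibly empty sublist of the components of $g_j$, and $(t,v_j)$ is $\mathcal D$-free. Any one prescribed component that belongs to $\mathcal D$ on no interval can be included in $v_j$.*

*(ii) For all smooth $\tilde v_j$ sufficiently $C^1$-close to $v_j$, the functions $\tilde g_j(t)=\Phi_j(t,\tilde v_j(t))$ satisfy (2.2) on $B$ with suitable smooth arguments $\tilde q_j$. These arguments tend to $q_j$ as $\tilde v\to v$, and they depend smoothly on parameters when $\tilde v$ does.*

If the $q_j$ belong to $\mathcal D$, they can be kept fixed. To do so, include $t$ among the components of $g_j$ and add the equation that this component equals $q_j(x)$.

*Proof of Theorem 2.2.* Shrink $\Omega$ so that three conditions hold:

- each node is constant or has nowhere vanishing gradient;
- any two nonconstant nodes are tied or have nowhere parallel gradients;
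- each activation with a nonconstant source belongs to $\mathcal D$ either on the whole range of that source or on no subinterval of it.

Group the nonconstant nodes with outgoing edges into classes of tied nodes. There are at most $N$ classes. Let $q_j$ be the value of one node in class $j$. Each node $a$ of that class has value $A_a(q_j)$ with $A_a'\ne0$. Each edge $e$ leaving $a$ carries the value $B_e(q_j)$, where $B_e=\phi_e\circ A_a$. Let $g_j$ list all the $A_a$ and $B_e$ of class $j$.

The network is now a system (2.2). Its equations say that the input nodes equal the coordinates, that every other node equals the sum of its incoming edges, and that the output equals $f(x)$. Constant nodes and their outgoing edges enter as constants.

Apply Theorem 2.3. For $\tilde v$ close to $v$, each $\tilde A_a$ is still invertible, and we set $\tilde\phi_e=\tilde B_e\circ\tilde A_a^{-1}$. By induction through the graph, node $a$ of the new network has value $\tilde A_a(\tilde q_j(x))$. So the new network computes $f$ on $B$.

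For (a), take the $\tilde v_j$ to be polynomials close to $v_j$ in $C^{r+1}$. Then $\tilde\phi_e\in\mathcal D$. On an edge leaving a constant node, use a polynomial approximation with the same value at that constant.

For (b), suppose $\phi_e\notin\mathcal D$. Take $q_j$ to be the source of $e$ and include $\phi_e$ in $v_j$. Perturb this component alone. The activations in all other classes stay the same. Repeat this for each edge in successively smaller balls. Both (a) and (b) persist when the ball and the working intervals are made smaller. ∎

**Consequences.** If a representation is locally unique up to finitely many parameters, no activation is arbitrary, so the original activations all lie in $\mathcal D$. In a layered network, the same holds for each last-layer activation whose source is nonconstant and tied to no other node, since nothing can compensate for changing it. The proof applies unchanged to networks with multiplication nodes.

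## 3 Functional equations are integrable

We prove Theorem 2.3 by studying the linear relations among certain differential forms attached to the $g_j$. We first show that all relations come from relations with constant coefficients. These turn out to generate nilpotent Lie algebras, which are integrated by (2.1).

### 3.1 Formal differentials

**A field of functions.** Fix $z_0\in\Omega$. Choose a maximal filter of nonempty open subsets of $\Omega$ that contains all open neighborhoods of $z_0$, and call its members *large*. By maximality, a dense open subset of a large set is large. If the union of two open sets is large, then one of them is large.

Let $F$ consist of the smooth functions defined on large sets, identified when they agree on a large set. This is a field, because $\{u\ne0\}\cup\operatorname{int}\{u=0\}$ is dense in the domain of $u$. Let $\Bbbk=\{u\in F:du=0\}$ be its field of constants.

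Suppose a construction is possible near each point of a large set. Then it can be carried out on each member of a maximal disjoint family of small open sets, and the union of this family is large. We say it is carried out *piecewise*. Conversely, any finitely many piecewise identities hold together on some ball, on which the elements of $\Bbbk$ involved are real numbers.

**The differential $\delta$.** A tuple in $F$ is *free* if it is $\mathcal C$-free on a large set. By Zorn's lemma, choose a maximal set $\mathcal B\subset F$ whose finite subsets are free. By Lemma 2.1, each $u\in F$ is piecewise of the form $\Phi(w)$, with $\Phi\in\mathcal C$ and $w$ a finite tuple from $\mathcal B$. The germs of $\Phi$ along $w$ are unique by freeness.

Let $E$ be the $F$-vector space with basis $\{\delta w:w\in\mathcal B\}$, and put

$$\delta u=\sum_i\partial_i\Phi(w)\,\delta w_i.$$

An element of $\Lambda^pE$ is thus, piecewise, a $p$-form in $\mathcal C$ in finitely many free variables. We extend $\delta$ to $\Lambda E$ as the ordinary exterior derivative in those variables. Then $\delta^2=0$ and $\delta\Bbbk=0$, and $\delta$ obeys the chain rule for functions in $\mathcal C$.

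**Lemma 3.1.** *A finite tuple $u$ in $F$ is free if and only if the $\delta u_i$ are linearly independent over $F$.*

*Proof.* If $u$ is not free, Lemma 2.1 expresses one component through the others, and the chain rule gives a dependence.

Conversely, write $u=\Psi(w)$ with $w$ from $\mathcal B$, and suppose the rank $r$ of the $\delta u_i$ is less than their number. The minors of $D\Psi$ of order $r+1$ vanish along $w$, hence identically. Some minor of order $r$ is nonzero on a large set. The constant rank theorem gives a relation in $\mathcal C$ among the $u_i$ near each point of that set. ∎

### 3.2 Relations come from flat forms

Let $X$ be a vector field with coefficients in $F$. Define the contraction $\iota_X$ on $\Lambda E$ by $\iota_X\delta w=Xw$ for $w\in\mathcal B$. By the chain rule, $\iota_X\delta u=Xu$ for every $u\in F$. The Lie derivative $L_X=\iota_X\delta+\delta\iota_X$ is a derivation that commutes with $\delta$.

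Call $\omega\in E$ **flat** if $\iota_X\omega=0$ and $L_X\omega=0$ for all $X$. The flat forms make up a $\Bbbk$-vector space $V$.

For each $j$, let $F_j=\{u\in F:du\wedge dq_j=0\}$. This field consists of the piecewise functions of $q_j$. It has a derivation defined by $du=u'\,dq_j$. Put

$$\theta_j(u)=\delta u-u'\,\delta q_j\qquad(u\in F_j).$$

Let $K_j$ be the $F_j$-span of these forms, and let $V_j=V\cap K_j$. Every $\iota_X$ vanishes on $K_j$. For $\omega=\sum a\,\theta_j(u)\in K_j$, direct calculation gives

$$\delta\omega=\delta q_j\wedge\omega'+\sum\theta_j(a)\wedge\theta_j(u),\qquad \omega':=\sum\big(a'\,\theta_j(u)+a\,\theta_j(u')\big). \tag{3.1}$$

Therefore

$$L_X\omega=(Xq_j)\,\omega'. \tag{3.2}$$

In particular $\omega'$ depends only on $\omega$, and $\omega$ is flat exactly when $\omega'=0$. Call a subspace *stable* if it is closed under $\omega\mapsto\omega'$. We write $FW$ for the $F$-span of a set $W\subset E$.

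**Lemma 3.2.**

*(i) The maps $F\otimes_\Bbbk V\to E$ and $F\otimes_{F_j}K_j\to E$ are injective.*

*(ii) $V_i\cap V_j=0$ for $i\neq j$.*

*(iii) Every finite-dimensional stable subspace of $K_j$ has a basis of flat forms.*

*(iv) $\delta V_j\subset\Lambda^2_\Bbbk V_j$.*

*Proof.* (i) Take a shortest $F$-linear relation among $\Bbbk$-independent flat forms, with one coefficient equal to 1. Applying $L_X$ shortens it, so all its coefficients lie in $\Bbbk$. This is a contradiction.

For the second map, Lemma 2.1 shows that any finitely many elements of $K_j$ lie in the $F_j$-span of the differentials of a free tuple from $F_j$. These differentials are independent over $F$ by Lemma 3.1.

(ii) It suffices to show that a free tuple from $F_i$ and a free tuple from $F_j$ are jointly free. Near a point where both are free, write them as $\gamma(q_i)$ and $\eta(q_j)$. Since $(q_i,q_j)$ is a submersion, a relation between them gives $H(\gamma(s),\eta(t))=0$ for all $(s,t)$ in a rectangle. Fixing $t$ and using freeness of $\gamma$ gives $H(\cdot,\eta(t))=0$. Fixing the first argument and using freeness of $\eta$ gives $H=0$.

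(iii) If a basis $e$ satisfies $e'=Ae$, solve the linear ordinary differential equation $Y'=-YA$ piecewise, with $Y$ invertible. Then $Ye$ is a flat basis.

(iv) Let $\omega\in V_j$. By (3.1), we can write $\delta\omega=\sum_a\alpha_a\wedge\beta_a$, where the $\alpha_a$ and $\beta_a$ together form a basis of a subspace $S\subset K_j$. Since $L_X\delta\omega=0$,

$$\sum_a(\alpha_a'\wedge\beta_a+\alpha_a\wedge\beta_a')=0.$$

The component of this identity in $(K_j/S)\otimes S$ shows that $S$ is stable. Expand $\delta\omega$ using a flat basis of $S$. The coefficients are killed by every $X$, so they lie in $\Bbbk$. ∎

The next lemma is Abel's elimination procedure, applied to forms.

**Lemma 3.3.** *If $\nu_j\in FK_j$ and $\nu_1+\dots+\nu_N\in FV$, then $\nu_j\in FV_j$ for every $j$.*

*Proof.* Fix $j$. Call an operator *admissible* if it has the form

$$L_X^m+a_{m-1}L_X^{m-1}+\dots+a_0,\qquad a_i\in F,\quad Xq_j=1.$$

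Such operators preserve $FV$ and every $FK_i$.

For $i\ne j$, choose $X$ with $Xq_i=0$ and $Xq_j=1$. By (3.2), $L_X$ acts on an element of $FK_i$ by differentiating its coefficients. Its iterates therefore stay in a finite-dimensional $F$-space, so some admissible operator kills that element. The same is true of every element of $FV$. Removing the terms one at a time, we obtain a product of admissible operators that kills $\nu_j$.

It remains to show that admissible operators are injective on $F\otimes_{F_j}\overline K$, where $\overline K=K_j/F_jV_j$.

First, $\overline K$ has no nonzero finite-dimensional stable subspace. Indeed, lifts of a basis of such a subspace, together with finitely many flat forms, would span a stable subspace of $K_j$. That subspace lies in $F_jV_j$ by Lemma 3.2(iii).

Now suppose an admissible operator in $L_X$ kills $\mu\in F\otimes\overline K$. The $F$-span $H$ of the $L_X^k\mu$ is finite-dimensional and is preserved by $L_X$. Let $S\subset\overline K$ be the smallest subspace with $H\subset F\otimes S$. It is finite-dimensional. It is spanned by the $m_b$ that occur when elements of $H$ are written as $\sum a_b\otimes m_b$ with the $a_b$ independent over $F_j$. For such an element,

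$$L_X\sum a_b\otimes m_b=\sum Xa_b\otimes m_b+\sum a_b\otimes m_b'\ \in\ F\otimes S,$$

so every $m_b'$ lies in $S$. Thus $S$ is stable. Hence $S=0$ and $\mu=0$. ∎

### 3.3 Relations are nilpotent

Call a $\Bbbk$-subspace $W\subset V$ *$\delta$-closed* if $\delta W\subset\Lambda^2_\Bbbk W$. For a $\Bbbk$-linear functional $\xi$ on $V$, contraction defines an operator

$$T_\xi\omega=\iota_\xi\,\delta\omega$$

on each $\delta$-closed subspace $W$. It preserves $W$, and its restriction to $W$ depends only on $\xi|_W$.

Call $W$ **$\ell$-step** if it is finite-dimensional, $\delta$-closed, and killed by every product of $\ell$ operators $T_\xi$. A sum of two $\ell$-step spaces is $\ell$-step. Their union is therefore a subspace, which we denote by $V^{(\ell)}$.

**Lemma 3.4.** *If $\omega_j\in V_j$ and $\omega_1+\dots+\omega_N\in V^{(\ell)}$, then every $\omega_j$ lies in $V^{(\ell)}$.*

*Proof.* We may assume $N\ge2$, and by symmetry it suffices to treat $\omega_1$. Let $T=T_{\xi_\ell}\cdots T_{\xi_1}$ be any product of $\ell$ operators. Recall that $\ell\ge N-2$.

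For $1\le a\le N-2$, Lemma 3.2(ii) lets us change $\xi_a$ so that it vanishes on $V_{a+2}$ and keeps its values on $V_1$. This does not change $T\omega_1$.

After the change, $T_{\xi_a}$ kills $V_{a+2}$, and every factor of $T$ preserves every $V_i$. So $T$ kills $\omega_3,\dots,\omega_N$. It also kills $V^{(\ell)}$. Hence

$$T\omega_1=-T\omega_2\in V_1\cap V_2=0.$$

Let $W$ be spanned by $\omega_1$ and its images under all products of operators $T_\xi$. Each $\delta\omega$ has finite rank, and products of length $\ell$ kill $\omega_1$, so $W$ is finite-dimensional. It contains all contractions of $\delta W$, so it is $\delta$-closed. Thus $W$ is $\ell$-step. ∎

### 3.4 Nilpotent forms are integrals

Write $\equiv$ for congruence modulo $FV^{(\ell)}$. The next lemma says that, modulo this subspace, $\delta$ detects dependence in the larger library $\mathcal D$.

**Lemma 3.5.** *Let $u$ be a tuple of functions that are smooth near $z_0$.*

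*(a) If $\Phi\in\mathcal D$ is defined near $u(z_0)$, then $\delta\Phi(u)\equiv\sum_i\partial_i\Phi(u)\,\delta u_i$.*

*(b) If $u$ is $\mathcal D$-free near $z_0$, then the $\delta u_i$ are linearly independent modulo $FV^{(\ell)}$.*

*Proof.* (a) The congruence holds for functions in $\mathcal C$, and it is preserved by composition and inversion. So it suffices to treat the entries of a solution of (2.1).

Write $\Theta=\sum\Theta_i\,dy_i$, and put $\hat U=U(u)$ and $\hat\Theta=\sum\Theta_i(u)\,\delta u_i$. Define a matrix of forms $\omega$ by

$$\delta\hat U=\hat U\hat\Theta+\omega\hat U. \tag{3.3}$$

It is strictly block upper triangular, and (2.1) gives $\iota_X\omega=0$ for all $X$.

Equation (2.1) also implies $d\Theta=-\Theta\wedge\Theta$. This is an identity in $\mathcal C$, so $\delta\hat\Theta=-\hat\Theta\wedge\hat\Theta$. Applying $\delta$ to (3.3) now gives

$$\delta\omega=\omega\wedge\omega.$$

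Hence the entries of $\omega$ are flat and span a $\delta$-closed space. Each $T_\xi$ sends an entry to a combination of entries in blocks strictly nearer the diagonal, so this space is $\ell$-step. Thus $\delta\hat U\equiv\hat U\hat\Theta$, as required.

(b) Suppose that

$$\sum_ia_i\,\delta u_i=\sum_pb_p\,\omega_p, \tag{3.4}$$

where some $a_i\ne0$ and the $\omega_p$ are a basis of an $\ell$-step space. Write $\delta\omega_p=-\sum_{r<s}c^p_{rs}\,\omega_r\wedge\omega_s$ with $c^p_{rs}\in\Bbbk$. Since $\delta^2=0$, these are the structure constants of a Lie algebra. Up to sign, $T_\xi$ is the transpose of $\operatorname{ad}\xi$, so this algebra is nilpotent of step at most $\ell$.

All these data involve a finite tuple $w$ from $\mathcal B$ and finitely many identities. Restrict to a ball on which the identities hold, $w$ is $\mathcal C$-free, $u$ is $\mathcal D$-free, and some $a_i$ has no zeros. There $u_i$, $a_i$, $b_p$ and $\omega_p$ are given by ordinary functions and forms in $\mathcal C$ on the $w$-space. They satisfy (3.4) and the structure equations identically. The $c^p_{rs}$ define a real nilpotent Lie algebra $\mathfrak g$ of step at most $\ell$, with basis $e_p$.

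By Birkhoff's theorem [6], $\mathfrak g$ acts faithfully on the quotient of its enveloping algebra by the $(\ell+1)$-st power of the augmentation ideal. This is a finite-dimensional representation $\rho$ by strictly upper triangular matrices with $\ell+1$ blocks.

The form $\Theta=\sum\omega_p\,\rho(e_p)$ satisfies $d\Theta=-\Theta\wedge\Theta$. By the Frobenius theorem, (2.1) has a local unitriangular solution $U\in\mathcal D$. Since $\iota_X\omega_p=0$ for all $X$, the matrix $U(w(z))$ is locally constant in $z$.

By Lemma 2.1, after shrinking we can extend $u$ to a $\mathcal D$-free tuple $(u,y)$ with $w=\Psi(u,y)$ and $\Psi\in\mathcal D$. By freeness, $U\circ\Psi$ is locally constant as a function of the independent variables $(u,y)$. So $\Psi^*\Theta=0$, and faithfulness gives $\Psi^*\omega_p=0$ for all $p$.

Again by freeness, the function expressing $u_i$ through $w$ pulls back under $\Psi$ to the coordinate $u_i$. Pulling back (3.4) therefore gives $\sum(a_i\circ\Psi)\,du_i=0$. So every $a_i$ vanishes, a contradiction. ∎

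**Proposition 3.6 (Independence).** *Suppose that $(t,v_j(t))$ is $\mathcal D$-free near $q_j(z_0)$ for each $j$. Then the forms $\theta_j(v_{j,b}(q_j))$, taken over all $j$ and all components $b$, are linearly independent over $F$ modulo $FV^{(\ell)}$.*

*Proof.* Let $\nu_j$ be an $F$-linear combination of the forms with index $j$, and suppose $\sum\nu_j\equiv0$. By Lemma 3.3, $\nu_j\in FV_j$.

By Lemma 3.4, the images of the $V_j$ in $V/V^{(\ell)}$ form a direct sum. By Lemma 3.2(i), this remains true after extending scalars to $F$. Hence each $\nu_j\equiv0$.

Finally, Lemma 3.5(b), applied to the tuple $(q_j,v_j(q_j))$, shows that all coefficients of $\nu_j$ vanish. ∎

### 3.5 Proof of Theorem 2.3

By Lemma 2.1, we can shrink $\Omega$ so that $g_j=\Phi_j(t,v_j)$, where $v_j$ is a sublist of $g_j$ and $(t,v_j)$ is $\mathcal D$-free. A component that belongs to $\mathcal D$ on no interval can be selected first. This gives (i).

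Shrink again, and extend the coordinates $x$ to a $\mathcal D$-free tuple $(x,y(x))$ such that

$$q_j=Q_j(x,y),\qquad v_j(q_j)=S_j(x,y),\qquad Q_j,S_j\in\mathcal D.$$

By freeness, the identity

$$G\big(x,\Phi_1(Q_1,S_1),\dots,\Phi_N(Q_N,S_N)\big)=0 \tag{3.5}$$

holds for all $(x,y)$ in a neighborhood of the graph of $y(x)$. It therefore suffices to solve the equations

$$S_j(x,y)-\tilde v_j\big(Q_j(x,y)\big)=0,\qquad j=1,\dots,N, \tag{3.6}$$

for $y$ as a function of $x$.

When $\tilde v=v$, the function $y(x)$ is a solution. Let $M(x)$ be the Jacobian of (3.6) with respect to $y$ along this solution. Its rows are $\partial_yS_{j,b}-v_{j,b}'\,\partial_yQ_j$.

Pick $z_0$ in the current domain and form the field $F$. Lemma 3.5(a) and the ordinary chain rule give

$$\theta_j\big(v_{j,b}(q_j)\big)\equiv\sum_cM_{(j,b),c}\Big(\delta y_c-\sum_a\frac{\partial y_c}{\partial x_a}\,\delta x_a\Big).$$

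By Proposition 3.6, the rows of $M$ are independent over $F$. So $M$ has full row rank at some point.

Choose components of $y$ that give an invertible maximal minor there, and hold the other components at their original values $y_c(x)$. By the implicit function theorem, there is a ball $B$ about this point on which (3.6) has a unique nearby solution $\tilde y(x)$, for every $\tilde v$ sufficiently $C^1$-close to $v$. This solution is smooth, depends smoothly on parameters, and tends to $y$ as $\tilde v\to v$. Put $\tilde q_j=Q_j(x,\tilde y(x))$. Then (3.5) gives (ii). ∎

## 4 KANs need elliptic functions, but not Bessel functions

In this section $\mathcal C=\mathcal A$. We write $\wp,\zeta,\sigma$ for the Weierstrass functions of a lattice with real invariants.

### 4.1 Special functions

**Proposition 4.1.** *The functions $\operatorname{erf}$, $J_0$ and $\Gamma$ are symbolic on no interval. The function $\log|\sigma|$ lies in $\mathcal A^{[2]}$ near generic points, and it lies in $\mathcal A^{[1]}$ on no interval.*

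*Proof.* We use Section 3 with one variable $t$, and write $\theta(u)=\delta u-u'\delta t$. If $g\in\mathcal A^{[\ell]}$ near $z_0$, then every $\theta(g^{(k)})$ lies in $FV^{(\ell)}$ by Lemma 3.5(a). By Lemma 3.2(i), any flat form in their span lies in $V^{(\ell)}$.

*The Gamma function.* Since $\theta(u)'=\theta(u')$, the forms $\theta(\Gamma^{(k)})$ would all lie in one finite-dimensional space $FW$. By Lemma 3.1, $\Gamma$ would satisfy an algebraic differential equation. This contradicts Hölder's theorem [7].

*The error function and $J_0$.* For $g=\operatorname{erf}$, put

$$\alpha=\theta(g')/g',\qquad\beta=\theta(g)-g\,\alpha.$$

For $g=J_0$, put

$$\alpha=2\theta(g)/g,\qquad\beta=t\,g^2\,\theta(g'/g).$$

The respective equations $g''=-2tg'$ and $g''=-g-g'/t$ give $\delta\beta=\alpha\wedge\beta$. So $\beta$ is flat. In both cases $t,g,g'$ are algebraically independent, by theorems of Liouville [8] and Siegel [9]. So $\delta\beta\ne0$.

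Suppose $\beta$ lay in an $\ell$-step space $W$. Since $\delta\beta\wedge\beta=0$, we could write $\delta\beta=\alpha_0\wedge\beta$ with $\alpha_0\in W$ independent of $\beta$. A functional with $\xi(\alpha_0)=1$ and $\xi(\beta)=0$ then gives $T_\xi\beta=\beta$. This contradicts nilpotency.

*The sigma function.* The formulas $d\zeta=-\wp\,d\wp/\wp'$ and $d\log|\sigma|=\zeta\,d\wp/\wp'$ express $\log|\sigma|$ as an integral of length two in the variable $\wp$. For the negative statement, put

$$\alpha=\delta t-\frac{\delta\wp}{\wp'},\qquad\beta=\delta\zeta+\wp\,\frac{\delta\wp}{\wp'},\qquad\omega=\theta(\log|\sigma|)-t\beta+\zeta\alpha.$$

These forms lie in the span of $\theta(\log|\sigma|)$, $\theta(\zeta)$ and $\theta(\wp)$. One computes $\delta\alpha=\delta\beta=0$ and $\delta\omega=\beta\wedge\alpha$, so $\omega$ is flat.

The functions $t,\wp,\zeta$ are algebraically independent. Indeed, the two basic periods fix $\wp$ and translate $(t,\zeta)$ by vectors that are independent by Legendre's relation. Hence $\delta\omega\ne0$, whereas $\delta$ vanishes on $V^{(1)}$. ∎

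By Theorem 2.2(b), whenever erf, $J_0$ or $\Gamma$ is applied to a nonconstant node in an exact KAN of a symbolic target, it can locally be replaced by any nearby smooth function.

### 4.2 Elementary activations are not enough

Euler's addition law

$$f(x,y)=\frac{x\sqrt{1-y^4}+y\sqrt{1-x^4}}{1+x^2y^2}$$

is a $[2,1,1]$ KAN with inner activations $\int dt/\sqrt{1-t^4}$. The ratio $f_x/f_y$ determines them up to affine changes. So an algebraic target can force an elliptic integral. The next example shows that single integrals are not enough either.

**Proposition 4.2.** *There are an elementary function of three variables and a pruned $[3,7,1]$ graph on which it has an analytic KAN, but on no ball a KAN with all activations in $\mathcal A^{[1]}$.*

*Proof.* For small positive $u_i$, put $x_i=\wp(u_i)$ and

$$f=\log\frac{\sigma(u_1+u_2+u_3)\,\sigma(u_1)\,\sigma(u_2)\,\sigma(u_3)}{\sigma(u_1+u_2)\,\sigma(u_1+u_3)\,\sigma(u_2+u_3)}.$$

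The quotient is meromorphic and doubly periodic in each $u_i$, so it is an algebraic function of $x$. Hence $f$ is elementary. The formula is a two-layer KAN with one hidden node for each nonempty subset of the inputs.

Consider any smooth KAN for $f$ on this graph. In the coordinates $u_i$, write the contribution of the node connected to all three inputs as $\Phi(a_1(u_1)+a_2(u_2)+a_3(u_3))$. Applying $\partial_1\partial_2\partial_3$ removes all other nodes and gives

$$\Phi'''\,a_1'a_2'a_3'=-\wp'(u_1+u_2+u_3).$$

Take logarithms of absolute values and apply $\partial_i\partial_j$ for $i\ne j$:

$$(\log|\Phi'''|)''\,a_i'a_j'=(\log|\wp'|)''(u_1+u_2+u_3).$$

The right side is nonzero on a smaller box. There $a_1'=a_2'=a_3'$, so all three equal a constant $c\ne0$. It follows that $\Phi(cu+c_0)-\log\sigma(u)$ is a quadratic polynomial for some constant $c_0$. By Proposition 4.1, $\Phi\notin\mathcal A^{[1]}$. ∎

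**The length bound.** Identity (1.1) shows that length one is needed in Theorem 2.3 when $N=3$. For $N=4$, consider

$$\sigma(x+y)\,\sigma(x-y)=\sigma(x)^2\sigma(y)^2\big(\wp(y)-\wp(x)\big).$$

With the four arguments held fixed, the function of $x+y$ cannot be perturbed by itself. Proposition 4.1 then shows that length two is needed.

### 4.3 Application to mathematics: web geometry

The unsupervised mode of [1] searches for relations $\sum_jg_j(q_j)=0$ among features $q_j$. When the features live on a surface and have pairwise independent gradients, their level curves form a *planar $N$-web*. Such relations, taken modulo constants, are called its *abelian relations*. They form a vector space whose dimension, the *rank*, is at most $\binom{N-1}2$ [10].

Plane algebraic curves give webs of maximal rank, by Abel's theorem. For $N\ge5$ there are others, involving for example dilogarithms or theta functions [10, 11]. Chern and Griffiths posed the problem of determining them [12]. We do not classify them, but we can say what functions all of them are made of.

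**Theorem 4.3.** *Let $q_1,\dots,q_N$ define an analytic planar web of maximal rank, with $N\ge3$. After shrinking the domain, reparametrizing each $q_j$, and taking $q_1,q_2$ as coordinates, all the $q_j$ and all functions in the abelian relations belong to $\mathcal A^{[N-2]}$.*

*Proof.* Combine a basis of the abelian relations into one vector equation $\sum_jg_j(q_j)=0$. At any given point, put $\lambda_j=dq_j$.

We recall the proof of the rank bound. Suppose the derivatives of orders $1,\dots,k-1$ of all terms in a relation vanish at the point. Then their $k$-th derivatives $c_j$ satisfy $\sum c_j\lambda_j^k=0$. The solutions of this equation form a space of dimension $\max(N-k-1,0)$. These dimensions sum to $\binom{N-1}2$, so maximal rank forces equality at every order.

In particular, the vectors $g_j'$ span a space $P$ of dimension $N-2$, and the $g_j''$ span $N-3$ further dimensions. Differentiating the vector equation once and twice, and comparing dimensions, gives two facts:

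1. $\sum c_jg_j'=0$ exactly when $c_j=\lambda_j(Z)$ for some tangent vector $Z$.
2. $\sum c_jg_j''\in P$ exactly when $c_j=R(\lambda_j)$ for some quadratic form $R$.

By the first fact, $g_j'\ne0$. Reparametrize so that one component of each $g_j$ is $t$, and apply Theorem 2.3 with $\mathcal D=\mathcal A^{[N-2]}$.

Suppose some $v_j$ is nonempty. Add a small constant to its first component, and differentiate the resulting equation with respect to that constant. We obtain

$$e(q_j)+\sum_ic_i(z)\,g_i'(q_i)=0,\qquad e(t)=\frac{\partial\Phi_j}{\partial v_{j,1}}\big(t,v_j(t)\big).$$

The $t$-component of $e$ is 0 and its $v_{j,1}$-component is 1. So $e$ is not a multiple of $g_j'$.

Differentiate along a nonzero vector field $X$ with $\lambda_j(X)=0$. The second fact gives a quadratic form $R$ with $c_i\lambda_i(X)=R(\lambda_i)$ for all $i$. Since $R(\lambda_j)=0$, it factors as $R(\lambda)=\lambda(X)\lambda(Z)$. Therefore $c_i=\lambda_i(Z)$ for $i\ne j$. The first fact now makes $e$ a multiple of $g_j'$, a contradiction.

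So every $v_j$ is empty and every $g_j$ lies in $\mathcal D$. The system $\sum g_j(t_j)=0$ has Jacobian of rank $N-2$ in $t_3,\dots,t_N$, by the first fact. The implicit function theorem expresses $q_3,\dots,q_N$ through $q_1,q_2$ within $\mathcal D$. ∎

## 5 Related works

**Symbolic KANs and identifiability.** Symbolification was introduced in [1], and training methods that favor symbolic activations appear in [13, 14]. These work with a library chosen in advance. The closest results on recovering activations are [2, 3], which prove uniqueness for nondegenerate shallow networks; [2] also gives closed reconstruction formulas. Theorem 2.2 assumes neither shallowness nor uniqueness. Differential constraints on the outputs of smooth networks are studied in [15, 16].

**Functional equations.** Weierstrass's theorem that functions with an algebraic addition law come from rational, exponential or elliptic functions is the classical model for Theorem 2.3. Lemma 3.3 adapts Abel's method [4]. Pirio [11] develops that method for linear equations with prescribed rational arguments and studies their solutions by iterated integrals. In a KAN the arguments move with the unknown functions, so the equation is nonlinear.

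**Functional transcendence.** Flat formal differentials and the first part of Lemma 3.2(i) come from Ax's proof of the functional Schanuel conjecture [17]. Wilkie [18] developed derivations that respect a class of analytic functions. The forms in (3.3) are connection forms of the kind used by Blázquez-Sanz, Casale, Freitag and Nagloo [19], who reduce relations to pairs when the structure groups are simple. The space $V$ plays a role similar to Malgrange's Galois groupoid [20]. Proposition 3.6 is a statement of Ax–Schanuel type in which no differential equation or group is given in advance.

**Subdirect products.** Lemma 3.4 is dual to a standard commutator argument: a subgroup of a direct product that surjects onto every pair of factors contains a term of the lower central series [21].

## 6 Discussion

**Mathematical aspects.** Our results are local. The good balls occur in every nonempty open subset of the domain, but we do not construct a single symbolic network on the whole cube. We do not know whether lengths greater than two are ever forced in a KAN for an elementary target. Hilbert asked whether the root of the general sextic is a superposition of univariate functions and addition [22]. For smooth functions, Theorem 2.2 reduces the local question to symbolic functions, but does not decide it.

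**Algorithmic aspects.** The theorems concern exact representations. They do not show that training finds one, and they give no bound on the degrees or the number of variables of the algebraic forms involved. Such bounds would turn symbolification into a search over finitely many parametrized families.

**Final takeaway: what if an activation matches no formula?** Suppose the target is a formula and the smooth network is exact. Then, locally, there are only two explanations. Either the activation is symbolic in the sense of Section 2.1 and is missing from the library in use, or it is arbitrary and the rest of the network cancels it.
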